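# A Short Proof That `trimed` Is Sub-Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `trimed` algorithm of Newling and Fleuret finds the medoid of $N$ random points in $\mathbb R^d$ after computing $O(N^{1/2})$ energies in expectation. We give a short proof of this bound. An inversion about the medoid replaces the packing of concentric annuli by one packing of a ball, and a harmonic sum replaces the analysis of how fast the best known energy converges. The proof uses a weaker growth assumption and removes a factor $d$ from the constant.

## 1 Introduction

For a set $\mathcal S=\{x(1),\dots,x(N)\}\subset\mathbb R^d$, the *energy* of a point $x$ is

$$E(x)=\frac1N\sum_{j=1}^N\|x-x(j)\|.$$

This function is convex and 1-Lipschitz. We write $E(i)$ for $E(x(i))$. The *medoid* $x(m^*)$ is an element of least energy $E^*$, and we set

$$e_i=\|x(i)-x(m^*)\|,\qquad g_i=E(i)-E^*.$$

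The closed ball with centre $x$ and radius $s$ is $\mathcal B(x,s)$, and $V_d$ is the volume of the unit ball. *With high probability* (w.h.p.) means with probability $1-O(1/N)$.

### 1.1 The `trimed` algorithm and our contribution

One energy costs $N$ distance calculations. Newling and Fleuret (2017) avoid computing most energies by maintaining lower bounds $l(j)\le E(j)$, which are valid by the triangle inequality.

> **Algorithm 1 (`trimed`).** Set $E^{cl}\gets\infty$ and $l(j)\gets0$ for all $j$. Visit the indices in uniformly random order. On visiting $i$, skip it if $l(i)\ge E^{cl}$. Otherwise *compute* it: obtain $E(i)$, set $E^{cl}\gets\min(E^{cl},E(i))$, and for all $j$ set
> $$l(j)\gets\max\big(l(j),\ \big|E(i)-\|x(i)-x(j)\|\big|\big).$$
> Return the computed element of least energy.

Their main theorem bounds the expected number of computed elements by $O(N^{1/2})$, and hence the run time by $O(N^{3/2})$. We reprove it in §3.2 from three short lemmas. The Supplementary Material (SM) examines the assumptions, and is not used in §3.2.

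## 2 Previous works

### 2.1 A related problem: Lipschitz optimisation

Discarding candidates through Lipschitz bounds goes back to Piyavskii (1972) and Shubert (1972). The LIPO algorithm of Malherbe and Vayatis (2017) applies such a test to random candidates, much as `trimed` does. It is standard in that literature to show that evaluated points are separated and then to sum packing numbers over scales; see Bouttier et al. (2020). Our Lemma 3.5 is a separation statement of this kind.

For the medoid itself, the bandit methods of Bagaria et al. (2017) and Baharav and Tse (2019) are better suited to high dimensions, but they may err with small probability.

### 2.2 The original analysis of `trimed`

Theorem 3.2 of Newling and Fleuret (2017) concerns elements drawn independently from a density $f_X$. It assumes positive constants $\rho,\delta_0,\delta_1,\alpha$ such that w.h.p.

$$\delta_0\le f_X\le\delta_1\quad\text{on }\mathcal B(x(m^*),\rho),\tag{1}$$

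$$g_i\ge\alpha e_i^2\quad\text{whenever }e_i\le\rho.\tag{2}$$

It concludes that the expected number of computed elements is

$$O\Big(\big(V_d\delta_1+d(4/\alpha)^d\big)N^{1/2}\Big).\tag{3}$$

Theirs is the only proof we know. It first supposes that the medoid is visited first. Seven lemmas then estimate the intersection of two balls, pack an annulus, sum over annuli of varying width, and treat distant elements. The last of these tasks produces a term $(1+4E^*/(\alpha\rho^2))^d$, which is regarded as a constant.

The supposition is then removed using a quadratic upper bound on the energy, and the claim that w.h.p. one of the first $N^{1/2}$ elements lies within $N^{-2/(3d)}$ of the medoid. This step needs repair, because that event has probability $O(N^{-1/6})$.

We keep two of their ideas: a computed element excludes its neighbours, and space should be split at the radii $N^{-1/(2d)}$ and $\rho$. We use none of their lemmas. Our other tools are classical: the distance formula for inversion, and the harmonic sum that counts records in a random permutation.

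## 3 Our new analysis of `trimed`

Throughout, $r=N^{-1/(2d)}$. The letters $c,C$ denote positive constants independent of $N$, which may change from line to line.

**Theorem 3.1.** *Let the elements of $\mathcal S$ be drawn independently from $f_X$. Suppose that w.h.p. (1) holds and*

$$g_i\ge\alpha e_i^2\quad\text{whenever }r<e_i\le\rho.\tag{4}$$

*Then, as $N\to\infty$, the expected number of elements computed by `trimed` is at most*

$$\big(2V_d\delta_1+(4/\alpha)^d+o(1)\big)N^{1/2}+C\,\mathbb E\log(2+E^*).\tag{5}$$

### 3.1 On the assumptions in Theorem 3.1

The last term of (5) replaces the term $(1+4E^*/(\alpha\rho^2))^d$ of the original proof. It is $O(1)$ if $E^*$ is bounded, as is tacitly assumed there. It is $O(\log N)$ if $f_X$ has a finite moment of any order $p>0$. Indeed $E^*\le2\max_j\|x(j)\|$, so Jensen's inequality gives

$$\mathbb E\log(2+E^*)\le\tfrac1p\log\big(N\,\mathbb E(2+2\|x(1)\|)^p\big).$$

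For extremely heavy tails the term cannot be omitted (SM-C).

The weakening of (2) to (4) matters. Assumption (2) forbids near-ties between the medoid and its closest neighbours. Read literally, it never holds w.h.p. together with (1), so the published statement is vacuous (SM-B). Assumption (4) expresses the intended quadratic growth without this defect: it follows from (1) for some $\alpha>0$, and (1) holds for every continuous positive density (SM-A).

**Corollary 3.2 (the theorem of Newling and Fleuret).** *If (1) and (2) hold w.h.p., then (3) holds, with an absolute implied constant for large $N$.*

*Proof.* Since (2) implies (4), Theorem 3.1 gives (3) whenever $\mathbb E\log(2+E^*)=o(N^{1/2})$. By SM-B, the hypotheses admit no other case. ∎

### 3.2 Proof of Theorem 3.1

We attach to each element a thin tube of much better elements. Few elements are visited before everything in their tube. The other computed elements are far apart, and can be counted by volume.

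Decreasing $\rho$ preserves the assumptions, so we take $\alpha\rho\le1$. We also take $N$ large, in particular so that $r<\rho/16$. For $i\ne m^*$, let $u_i$ be the unit vector from $x(m^*)$ towards $x(i)$, let $\ell_i=\min(\max(e_i,r),\rho)$, and define

$$B_i=\mathcal B(x(m^*),\ell_i),$$

$$T_i=\Big\{x(m^*)+tu_i+v\ :\ \frac{\ell_i}{16}\le t\le\frac{\ell_i}{8},\ \ v\perp u_i,\ \ \|v\|\le\frac{\alpha\ell_i^2}{512}\Big\}.$$

The tube $T_i$ lies in the interior of $B_i$, and its volume is a constant times $\ell_i^{2d-1}$.

**Lemma 3.3 (Sampling).** *If (1) holds w.h.p., then w.h.p. every $B_i$ contains at most $2V_d\delta_1N\ell_i^d$ elements, and every $T_i$ contains $n_i\ge\frac13\delta_0N\operatorname{vol}(T_i)$ elements.*

*Proof.* For each ordered pair of distinct indices $(m,i)$, construct the ball and tube with $x(m)$ in place of the medoid. Condition on $x(m)$ and $x(i)$, and suppose that $\delta_0\le f_X\le\delta_1$ on $\mathcal B(x(m),\rho)$.

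The number $Z$ of the other $N-2$ elements in either set is binomial, with mean $\mu\ge cNr^{2d-1}=cN^{1/(2d)}$. The Chernoff bound gives $\mathbb P(|Z-\mu|>\mu/2)\le2\exp(-\mu/12)$. By a union bound, w.h.p. $\mu/2\le Z\le3\mu/2$ for both sets and all such pairs. When (1) holds, these pairs include all those with $m=m^*$. The slack in the stated constants absorbs the two conditioned elements. ∎

Now fix a sample that satisfies (4) and the conclusion of Lemma 3.3, so that only the visiting order is random. The other samples contribute at most $N\cdot O(1/N)$ to the expectation.

**Lemma 3.4 (Tubes contain better elements).** *If $e_i>r$ and $x(k)\in T_i$, then $g_k\le g_i/4$. If $e_i>\rho$, then $g_i\ge\alpha\rho e_i/64$.*

*Proof.* Convexity along the segment from $x(m^*)$ to $x(i)$, and the Lipschitz property across it, give

$$g_k\le\frac{\ell_i}{8e_i}\,g_i+\frac{\alpha\ell_i^2}{512}.\tag{6}$$

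If $e_i\le\rho$, both terms are at most $g_i/8$, by (4).

If $e_i>\rho$, then $\rho/16\le e_k\le\rho$, so (4) gives $g_k\ge\alpha\rho^2/256$. The last term of (6) is therefore at most $g_k/2$, and

$$\frac{\alpha\rho^2}{256}\le g_k\le\frac{\rho}{4e_i}\,g_i.$$

Both claims follow, as $T_i$ contains at least one element. ∎

Call an element $i$ with $e_i>r$ *early* if it is visited before every element of $T_i$, and *late* otherwise.

**Lemma 3.5 (Separation).** *Distinct late computed elements $i,j$ satisfy*

$$\|x(i)-x(j)\|>\tfrac12\sqrt{g_ig_j}.$$

*Proof.* Let $E^{cl}_i$ be the value of $E^{cl}$ just before $i$ is visited. Every previously visited $k$, whether computed or skipped, has $E(k)\ge E_i^{cl}$. By Lemma 3.4, every late $i$ thus has $E(i)-E^{cl}_i\ge\frac34g_i$.

Suppose that $i$ is visited before $j$, and put $D=\|x(i)-x(j)\|$. Since $j$ was not skipped, $E(i)-D<E_j^{cl}\le E_i^{cl}$. As $E(j)\le E(i)+D$, we obtain

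$$\tfrac34g_i\le E(i)-E_i^{cl}<D,\qquad \tfrac34g_j\le E(j)-E_j^{cl}<2D.$$

Multiplying gives $D^2>\frac9{32}g_ig_j\ge\frac14g_ig_j$. ∎

*Proof of Theorem 3.1.* A ball of radius $R$ holds at most $(1+2R/\epsilon)^d$ points with pairwise distances greater than $\epsilon$. This is because the balls of radius $\epsilon/2$ about them are disjoint and lie in a ball of radius $R+\epsilon/2$. Every computed element belongs to one of four classes.

**Elements with $e_i\le r$.** By Lemma 3.3 there are at most $2V_d\delta_1Nr^d=2V_d\delta_1N^{1/2}$ of these.

**Early elements.** Suppose that $e_i>r$ and that $x(i)$ is the $q$-th nearest element to the medoid. Then $q\le CN\ell_i^d$, by Lemma 3.3 if $e_i\le\rho$ and because $q\le N$ otherwise. Hence

$$n_i\ge cN\ell_i^{2d-1}\ge cq\,r^{d-1}.$$

Element $i$ is early with probability $1/(n_i+1)$. The expected number of early elements is therefore at most

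$$Cr^{1-d}\sum_{q=1}^N\frac1q=O\big(N^{\frac12-\frac1{2d}}\log N\big)=o(N^{1/2}).$$

**Late computed elements with $r<e_i\le\rho$.** Invert these about the medoid, setting $y(i)=(x(i)-x(m^*))/e_i^2$. Then $\|y(i)\|<1/r$, and

$$\|y(i)-y(j)\|=\frac{\|x(i)-x(j)\|}{e_ie_j}>\frac\alpha2.$$

The equality follows by expanding squares, and the inequality from Lemma 3.5 and (4). The number of these elements is thus at most

$$\Big(1+\frac4{\alpha r}\Big)^d=\big((4/\alpha)^d+o(1)\big)N^{1/2}.$$

**Late computed elements with $e_i>\rho$.** For $R\ge\rho$, those with $R<e_i\le2R$ are more than $\alpha\rho R/128$ apart, by Lemmas 3.4 and 3.5. Each such shell therefore holds at most $(1+512/(\alpha\rho))^d$ of them. Since $e_i\le\sum_je_j=NE^*$, summing over $R=\rho,2\rho,4\rho,\dots$ gives at most $C\log N+C\log(2+E^*)$ elements.

Adding the four bounds and averaging over the sample gives (5). ∎

## 4 Conclusion and future work

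Quadratic growth makes the exclusion radius proportional to the squared distance from the medoid, and inversion turns such radii into a constant. This accounts for both the exponent $1/2$ and the factor $(4/\alpha)^d$. Our argument relies on Euclidean geometry, and it would be interesting to find a counterpart for spatial networks, where Newling and Fleuret observe the same scaling experimentally.

---

## SM-A On satisfying assumptions (1) and (4)

**Proposition A.** *Every continuous positive density satisfies (1) w.h.p. for suitable constants. If (1) holds w.h.p., then so does (4), for some $\alpha>0$.*

*Proof.* Choose $R$ so that w.h.p. three quarters of the elements lie in $\mathcal B(0,R)$. If $y$ is one of them, then

$$E(x)-E(y)\ge\tfrac34(\|x-y\|-4R)-\tfrac14\|x-y\|,$$

which is positive for $\|x-y\|>6R$. The medoid therefore lies in $\mathcal B(0,7R)$, and (1) follows by compactness.

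For the second claim, let $r<e_i\le\rho$ and $\varphi(t)=E(x(m^*)+tu_i)-E^*$.

If $d=1$, the medoid minimises $E$ on the whole line. Each element of $T_i$ raises the slope of $\varphi$ by $2/N$, so Lemma 3.3 gives $g_i\ge\frac{2n_i}N\cdot\frac78e_i\ge\delta_0e_i^2/28$.

If $d\ge2$, the argument of Lemma 3.3 shows that w.h.p., for every $i$, at least $cN$ elements of $\mathcal B(x(m^*),\rho)$ lie at distance at least $\rho/2$ from the line through $x(m^*)$ and $x(i)$. Each contributes at least $N^{-1}(\rho/2)^2/(2\rho)^3$ to $\varphi''$ on $[0,\rho]$. Hence $\varphi(t)-\gamma t^2$ is convex there, for a constant $\gamma>0$.

Construct the tubes with $\alpha=\min(\gamma/2,1/\rho)$. An element $x(k)\in T_i$, with axial coordinate $t=\lambda e_i$, satisfies

$$0\le g_k\le\lambda g_i-\gamma\lambda(1-\lambda)e_i^2+\alpha e_i^2/512.$$

As $\frac1{16}\le\lambda\le\frac18$, this gives $g_i\ge(7\gamma/8-\alpha/32)e_i^2\ge\alpha e_i^2$. ∎

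## SM-B On the literal reading of assumption (2)

**Proposition B.** *No density satisfies both (1) and (2) w.h.p.*

*Proof.* Suppose that one does. Take $\alpha\rho\le1$ and put $a=\alpha/64$. Let $G$ be the event that the elements are distinct, (1) holds, another element lies within $\rho$ of the medoid, and

$$g_i\ge a\,e_i\min(e_i,\rho)\quad\text{for all }i.\tag{7}$$

By (2) and Lemmas 3.3 and 3.4, $G$ holds w.h.p. On $G$ the medoid is unique. This is impossible for $d=1$ and even $N$, so let $d\ge2$. If $U$ is the event that $x(N)$ is the unique medoid, then by symmetry

$$\mathbb P(U\cap G)=\frac{1-o(1)}N,\qquad\mathbb P(U\setminus G)=O(N^{-2}).\tag{8}$$

Condition on the first $N-1$ elements. Let $A$ and $A'$ be the sets of positions of $x(N)$ that give $U\cap G$ and $U\setminus G$ respectively. Let $z$ minimise $F(x)=\frac1N\sum_{j<N}\|x-x(j)\|$ among the first $N-1$ elements, and put $\psi(x)=F(z)-F(x)$. Then $\psi$ is 1-Lipschitz, and $\psi(x(N))>0$ implies $U$.

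Let $\tau=N^{-2/3}$, and consider $x\in A$ with $s=\|x-z\|>\tau$. Another element lies within $\rho$ of $x$, so $\psi(x)\le\rho$. Applying (7) to $z$ gives $\psi(x)+s/N\ge as\min(s,\rho)$, and so $\psi(x)\ge\frac a2s\min(s,\rho)$ for large $N$. These two bounds force $s\le2/a$, and hence

$$cs^2\le\psi(x)\le\rho.\tag{9}$$

On a ray $\{z+tu:t>0\}$ with $\|u\|=1$, let $M$ and $M'$ be the integrals of $f_X(z+tu)\,t^{d-1}$ over the parts in $A$ and $A'$. If the ray does not meet $A$ beyond $\tau$, then $M\le\delta_1\tau^d$.

Otherwise let $L=\sup\{t:z+tu\in A\}$ and $w=\psi(z+Lu)$. By (9) and continuity, $cL^2\le w\le\rho$. The points with $L<t<L+w$ have $\psi>0$ and lie outside $A$, so they lie in $A'$. They are also within $\rho$ of a point of $A$, so $f_X\ge\delta_0$ there. Thus $M'\ge cL^{d+1}$, while $M\le\delta_1L^d$.

In both cases $M\le\delta_1\tau^d+CM'/\tau$. Integrating over $u$ and over the first $N-1$ elements gives

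$$\mathbb P(U\cap G)\le C\tau^d+C\,\mathbb P(U\setminus G)/\tau=O(N^{-4/3}),$$

which contradicts (8). ∎

## SM-C Example where the term in $E^*$ is needed

Let $d=1$ and $\mathbb P(\log x(1)>t)=t^{-1/4}$ for $t\ge1$. The density is continuous and positive near its median, so (1) holds w.h.p. By Proposition A, so does (4). We show that `trimed` nevertheless computes $\Omega(N^{3/4})$ elements in expectation.

Call $x(j)$ *isolated* if it exceeds the medoid, is not the largest element, and is the only element in $[x(j)/N,\,Nx(j)]$. In expectation, $N^{3/4}$ elements exceed $\exp(N)$. Each of these has another element in its interval with conditional probability $O(N^{-1/4}\log N)$. The expected number of isolated elements is therefore at least $(1-o(1))N^{3/4}$.

Let $x(j)$ be isolated, let $i\ne j$, and put $D=|x(i)-x(j)|$.

- If $x(i)<x(j)$, then $g_i\le e_i\le x(j)/N<D$. The largest element alone gives $E^*>x(j)/2$, so $E(i)+E^*>D$.
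- If $x(i)>x(j)$, the slope of $E$ to the left of $x(i)$ is at most $1-2/N$, so $g_i\le(1-2/N)x(i)<D$. The triangle inequality gives $E(i)+E^*\ge e_i>D$.

In both cases $|E(i)-D|<E^*$. Hence $l(j)<E^{cl}$ when $j$ is visited, and every isolated element is computed.
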